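\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{Rq}[theo]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Selection with a fixed block]{Selection with a fixed block:\\ the rank counts only logarithmically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A=B+\sum_{i\le m}B_i$ be an invertible sum of positive semidefinite matrices. Youssef showed that one can keep $B$ and only $k$ of the $B_i$, with control of the trace of the inverse, provided $k\ge\sum_i\Tr(A^{-1}B_i)$. We replace each of these traces by the harmonic sum of eigenvalues $\sum_j\lambda_j(A^{-1}B_i)/j$, both in the range of $k$ and, up to an explicit factor, in the estimate. A matrix of rank $r$ is thus charged at most $1+\ln r$ times its norm instead of $r$ times, which is asymptotically optimal. We also prove a second estimate, valid for every $k\ge\dim\ker B$, which is never larger than the trace bounds of Youssef and of Xie and Xu.
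\end{abstract}

\maketitle

\section{Introduction}

Throughout, $B,B_1,\ldots,B_m$ are $n\times n$ positive semidefinite matrices. We put $[m]=\{1,\ldots,m\}$ and
$$
M=\sum_{i\le m}B_i,\qquad A=B+M,\qquad A_\sigma=B+\sum_{i\in\sigma}B_i\quad(\sigma\subset[m]),
$$
and we assume that $A$ is invertible. We write $\preceq$ for the positive semidefinite order and $\Vert\cdot\Vert$ for the operator norm. An upper bound on $A_\sigma^{-1}$ or on its trace includes the assertion that $A_\sigma$ is invertible. If $C$ is a product of two positive semidefinite matrices, we denote its eigenvalues by $\lambda_1(C)\ge\cdots\ge\lambda_n(C)\ge0$ and set
$$
h(C)=\sum_{j\le n}\frac{\lambda_j(C)}{j}.
$$
On positive semidefinite matrices, $h$ is the Macaev norm. It is a positive combination of Ky Fan norms, hence monotone and subadditive there.

We look for a small set $\sigma$ for which $\Tr(A_\sigma^{-1})$ is small. When $B=0$ and the $B_i$ have rank one, this is a column selection problem, and some set of size $k\ge n$ satisfies $\Tr(A_\sigma^{-1})\le\frac{m-n+1}{k-n+1}\Tr(A^{-1})$. See Gluskin--Olevskii \cite{GO}, de Hoog--Mattheij \cite{HM}, Avron--Boutsidis \cite{AB}, and \cite{KO} for a recent account. Youssef \cite{Y} allowed a fixed block $B$ and matrices of any rank. After rearrangement, his main theorem reads as follows.

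\begin{theo}[Youssef]\label{youssef}
Let $d=\sum_{i\le m}\Tr(A^{-1}B_i)=n-\Tr(A^{-1}B)$. For every integer $k$ with $d\le k\le m$, some $\sigma\subset[m]$ of size $k$ satisfies
\begin{equation}\label{eq-youssef}
\Tr(A_\sigma^{-1})\le\Tr(A^{-2}B)+\frac{m+1-d}{k+1-d}\,\Tr(A^{-2}M).
\end{equation}
\end{theo}

Later work has mostly concerned rank one matrices. In that case, Xie and Xu \cite{XX} used interlacing families to treat every $k\ge n-\rank B$. Derezi\'nski and Warmuth \cite{DW} obtained a bound close to \eqref{eq-youssef} by regularized volume sampling. Derezi\'nski, Liang and Mahoney \cite{DLM}, building on \cite{NST}, compared $A_\sigma$ with $B+\frac kmM$ once $k$ is at least four times the value of $d$ computed for that matrix. For arbitrary rank, the sparsification theorem of \cite{CHS} uses a number of matrices proportional to $n$.

Theorem~\ref{youssef} draws no benefit from high rank. If $B=0$ it requires $n$ matrices, even when each of them has rank $n/2$. The matrix Chernoff inequality \cite{AW,T} does benefit from it. With
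$$
\kappa=\sum_{i\le m}\lambda_1(A^{-1}B_i),
$$
independent sampling gives the operator bound $A_\sigma\succeq c\frac kmA$ for $k\ge C\kappa\ln(2n)$, where $c,C$ are universal constants. But this pays the logarithm of the dimension whatever the ranks are. For columns it asks for about $n\ln n$ of them, where $n$ suffice.

Our aim is a trace estimate whose range contains both of these ranges. The relevant quantity is
$$
D=\sum_{i\le m}h_i,\qquad\text{where}\quad h_i=\min\{1,\,h(A^{-1}B_i)\}.
$$
Clearly $D\le d$, with equality exactly when all the $B_i$ have rank at most one. We will also see that $D\le\kappa\,(1+\ln(d/\kappa))$. Here is our main result.

\begin{theo}\label{main}
Let $k$ be an integer with $\lfloor D\rfloor\le k<m$. Some $\sigma\subset[m]$ of size $k$ satisfies
\begin{equation}\label{eq-main}
\Tr(A_\sigma^{-1})\le\Tr(A^{-2}B)+\gamma\,\frac{m-D}{k+1-D}\,\Tr(A^{-2}M),
\end{equation}
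where, with $g=k+1-D$,
$$
\gamma=\min\left\{\frac{4(k+1)}{g},\ \min_{0<\eta<1}\frac{1}{(1-\eta)\big(1-e^{-\eta^2g^2/(2k+2)}\big)}\right\}.
$$
The statement remains true if $D$ is replaced throughout by a larger number.
\end{theo}

In particular $\gamma\le8$ for $k\ge2D$, and $\gamma\to1$ as $(k-D)/\sqrt k\to\infty$. Neither $n$ nor $d$ appears in the coefficient. To see the gain, let $B=0$ and let the $B_i$ be orthogonal projections of rank $r$ whose sum is a multiple of the identity. Theorem~\ref{youssef} starts at $k=n$, and Theorem~\ref{main} starts no later than $k=\frac nr(1+\ln r)$. Proposition~\ref{sharp} shows that the threshold $D$, the weights $1/j$ and the ratio $m/(k-D)$ are all asymptotically optimal.

The factor $\gamma$ is the price of prescribing the size of $\sigma$, and we do not know whether \eqref{eq-youssef} holds verbatim with $D$ in place of $d$. If the size is only prescribed on average, the factor disappears and the estimate holds at the level of matrices.

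\begin{theo}\label{random}
For every $t\in(0,1)$ there is a random set $\sigma\subset[m]$ such that
$$
\E A_\sigma^{-1}\preceq(B+tM)^{-1}
$$
and, for every $i\le m$,
$$
\mathbb P(i\in\sigma)\le t+(1-t)\min\big\{1,\,h\big(t(B+tM)^{-1}B_i\big)\big\}\le t+(1-t)h_i .
$$
In particular, for every real $k\in(D,m)$ there is a random set with $\E|\sigma|\le k$ and
$$
\E\Tr(A_\sigma^{-1})\le\Tr(A^{-2}B)+\frac{m-D}{k-D}\,\Tr(A^{-2}M).
$$
\end{theo}

For rank one matrices, Theorem~\ref{random} is due to Derezi\'nski, Liang and Mahoney \cite{DLM}, who obtain it from determinantal identities. Our proof uses no determinants. The matrices not yet selected are kept with a common weight which decreases to zero, as in the lower barrier of Batson, Spielman and Srivastava \cite{BSS}. The harmonic weights come from the analysis of set cover by Lov\'asz \cite{Lo} and Chv\'atal \cite{Ch}; see also Wolsey \cite{W} and the exponential clocks of \cite{BNS}. The new point is that $h$ can serve as a potential for matrices which do not commute.

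When the $B_i$ have rank one, $D=d$ and Theorem~\ref{main} does not improve \eqref{eq-youssef}. We therefore add an estimate which is at least as good as \eqref{eq-youssef} for all inputs. Choose a basis $e_1,\ldots,e_n$ of $\mathbb R^n$ with $e_i^tAe_j=\delta_{ij}$ and $Me_j=\mu_jAe_j$. Then $0\le\mu_j\le1$ and $\sum_j\mu_j=d$. Let $\xi_1,\ldots,\xi_n$ be independent Bernoulli variables with means $\mu_1,\ldots,\mu_n$, and put $Z=\sum_j\xi_j$ and $Z_j=Z-\xi_j$.

\begin{theo}\label{spectral}
Let $n-\rank B\le k<m$. Put $\varphi(u)=\binom{m-u}{k-u}$ for $0\le u\le k$ and $\varphi(u)=0$ for $u>k$. Some $\sigma\subset[m]$ of size $k$ satisfies
\begin{equation}\label{eq-spectral}
\Tr(A_\sigma^{-1})\le\sum_{j\le n}\Vert e_j\Vert_2^2\,\frac{\E\varphi(Z_j)}{\E\varphi(Z)}.
\end{equation}
If $k>d-1$, the right-hand side is at most
\begin{equation}\label{eq-closed}
\Tr(A^{-1})+(m-k)\Tr\Big(A^{-1}M\big[(k+1-d)A+(m-k-1)B\big]^{-1}\Big).
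\end{equation}
\end{theo}

Deleting the term $(m-k-1)B$ from \eqref{eq-closed} gives exactly the bound \eqref{eq-youssef}. The improvement is therefore strict unless $k=m-1$ or every $\mu_j$ is $0$ or $1$. For rank one matrices and invertible $B$, the right-hand side of \eqref{eq-spectral} is the mean of $\Tr(A_\sigma^{-1})$ when $\sigma$ is drawn with probability proportional to $\det A_\sigma$. That case can be read off from known formulas (\cite[Lemma 3.3]{XX}, \cite[Lemma 2.2]{R}). What we add is that the same bound holds for arbitrary ranks, and its comparison with the earlier bounds.

Section 2 contains consequences of Theorem~\ref{main} and the examples showing its optimality. Theorems~\ref{main} and~\ref{random} are proved in Section 3, and Theorem~\ref{spectral} in Section 4. In the Appendix we check that \eqref{eq-spectral} is never larger than the trace bound of Xie and Xu.

\section{Derived results}

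We begin with a form of Theorem~\ref{main} which involves only norms and traces.

\begin{coro}\label{norms}
Suppose $M\ne0$. Then $D\le\kappa\,(1+\ln(d/\kappa))$. If $2\kappa\,(1+\ln(d/\kappa))\le k<m$, some $\sigma$ of size $k$ satisfies
$$
\Tr(A_\sigma^{-1})\le\Tr(A^{-2}B)+\frac{16\,m}{k+1}\Tr(A^{-2}M).
$$
\end{coro}

\begin{proof}
For $B_i\neq0$, put $a_i=\lambda_1(A^{-1}B_i)$, $x_i=\Tr(A^{-1}B_i)/a_i\ge1$ and $r_i=\lfloor x_i\rfloor$. Among numbers $\lambda_j\in[0,a_i]$ with sum $a_ix_i$, the quantity $\sum_j\lambda_j/j$ is largest when the mass is put on the first indices. Hence
$$
h(A^{-1}B_i)\le a_i\Big(\sum_{j\le r_i}\frac1j+\frac{x_i-r_i}{r_i+1}\Big)\le a_i(1+\ln x_i).
$$
Since $\sum a_i=\kappa$ and $\sum a_ix_i=d$, concavity of the logarithm gives the bound on $D$. For $k\ge2D$ we have $g\ge(k+1)/2$ and $\gamma\le8$, which gives the second assertion.
\end{proof}

The ratio $d/\kappa$ is a weighted average of the $x_i$, so it is at most the largest rank of the $B_i$. For tight frames of subspaces, the estimate can be compared with what any selection could achieve.

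\begin{coro}\label{fusion}
Let $P_1,\ldots,P_m$ be orthogonal projections of rank $r$ in $\mathbb R^n$ whose sum is a multiple of the identity, and let $D_0=\frac nr(1+\ln r)$. For $\lfloor D_0\rfloor\le k<m$,
$$
\frac{n^2}{rk}\le\min_{|\sigma|=k}\Tr\Big(\Big(\sum_{i\in\sigma}P_i\Big)^{-1}\Big)\le\frac{\gamma\,n^2}{r(k+1-D_0)},
$$
where $\gamma$ is computed from $k$ and $D_0$. The ratio of the two bounds tends to $1$ as $k/D_0\to\infty$.
\end{coro}

\begin{proof}
Take $B=0$ and $B_i=P_i$. Then $A=\frac{mr}{n}\Id$, so $\kappa=n/r$, $D\le D_0$ and $\Tr(A^{-1})=n^2/(mr)$. Theorem~\ref{main} gives the upper bound. The lower bound follows from $\Tr(A_\sigma)\Tr(A_\sigma^{-1})\ge n^2$ and $\Tr(A_\sigma)=rk$.
\end{proof}

\begin{Rq}
Suppose that $\sum_ix_iP_i\succeq\Id$, where $x_i\ge0$ and $P_i$ is an orthogonal projection of rank $r_i$. Theorem~\ref{main} with $B=0$ and $B_i=x_iP_i$ shows that $\mathbb R^n$ is spanned by the ranges of at most $\sum_ix_i(1+\frac12+\cdots+\frac1{r_i})$ of the $P_i$. For coordinate projections this is the set cover bound of \cite{Lo,Ch}.
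\end{Rq}

This suggests where to look for extremal examples. The next proof adapts the usual random instance of set cover.

\begin{prop}\label{sharp}
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is a family with $B=0$ and $\kappa/\delta\le D\le\delta d$ such that, whenever $A_\sigma$ is invertible,
$$
|\sigma|>(1-\delta)D\qquad\text{and}\qquad\Tr(A_\sigma^{-1})\ge\frac{(1-\delta)\,m}{|\sigma|-(1-\delta)D}\Tr(A^{-1}).
$$
\item[(b)] Let $w_j\ge0$ satisfy $\limsup_{r\to\infty}(w_1+\cdots+w_r)/\ln r<1$. If $h$ is replaced by $\sum_jw_j\lambda_j$, then Theorem~\ref{main} is false, whatever finite factor replaces $\gamma$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix an integer $a\ge2$. For $q\ge1$, put $m_0=(a+1)q$ and $n_0=\lceil m_0(1-1/a)^{-q}\rceil$. As $q\to\infty$,
\begin{equation}\label{eq-n0}
(a+1)(1+\ln n_0)\le\Big(\frac{a+1}{a-1}+o(1)\Big)q .
\end{equation}
Let $Q_1,\ldots,Q_{n_0}$ be independent uniform subsets of $[m_0]$ of size $q$. A given set of size $q$ is disjoint from $Q_1$ with probability
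$$
\prod_{l=0}^{q-1}\Big(1-\frac{q}{m_0-l}\Big)\ge(1-1/a)^q,
$$
so it meets every $Q_c$ with probability at most $e^{-m_0}$. Since $2^{m_0}e^{-m_0}<1$, we can fix the $Q_c$ so that no set of size $q$ meets all of them. Let $B_i$ be the $n_0\times n_0$ diagonal matrix whose $c$-th entry is $1/q$ if $i\in Q_c$ and $0$ otherwise. Then $\sum_{i\le m_0}B_i=\Id$, and every invertible partial sum has more than $q$ terms.

With the weights of (b), the value of $D$ for this family is at most $(a+1)(w_1+\cdots+w_{n_0})$. By \eqref{eq-n0}, this is less than $q$ if first $a$ and then $q$ are taken large. This proves (b).

For (a), multiply these matrices by a large number $L$, add one coordinate on which they vanish, and add $m-m_0$ copies of the projection onto the new coordinate. The new family has
$$
\kappa\le a+2,\qquad d=n_0+1,\qquad q\le D\le(a+1)(1+\ln n_0)+1,
$$
where the lower bound on $D$ follows from Theorem~\ref{main}. Note that $d$ grows exponentially in $q$. By \eqref{eq-n0} we can choose $a$, and then $q$, so that $\kappa/\delta\le D\le\delta d$ and $q\ge(1-\delta)D$. An invertible $A_\sigma$ uses more than $q$ of the first $m_0$ matrices, so the new coordinate gives $\Tr(A_\sigma^{-1})\ge1/(|\sigma|-q)$. Finally,
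$$
\Tr(A^{-1})=\frac{n_0}{L}+\frac1{m-m_0}\le\frac1{(1-\delta)m}
$$
if first $m$ and then $L$ are taken large.
\end{proof}

\section{Proof of Theorems~\ref{main} and~\ref{random}}

The first lemma measures how much $h$ decreases under a contraction.

\begin{lem}\label{harmonic}
For every $C\succeq0$ there is $N\succeq0$ with $\Tr N=\Vert C\Vert$ such that
$$
h\big((\Id-E)C\big)\le h(C)-\Tr(EN)\qquad\text{whenever }0\preceq E\preceq\Id .
$$
\end{lem}

\begin{proof}
Suppose first that $C=Q$ is an orthogonal projection of rank $j\ge1$. Let $0\le\varepsilon_1\le\cdots\le\varepsilon_j\le1$ be the eigenvalues of the compression of $E$ to the range of $Q$. Their sum is $\Tr(EQ)$, and
$$
h\big((\Id-E)Q\big)=\sum_{l\le j}\frac{1-\varepsilon_l}{l}\le h(Q)-\frac1j\Tr(EQ).
$$
In general, write $C=\sum_j\alpha_jQ_j$, where $Q_j$ projects onto the first $j$ vectors of an ordered orthonormal eigenbasis and $\alpha_j=\lambda_j(C)-\lambda_{j+1}(C)\ge0$, with $\lambda_{n+1}=0$. Then $h(C)=\sum_j\alpha_jh(Q_j)$. The map
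$$
C\mapsto h\big((\Id-E)C\big)=h\big((\Id-E)^{1/2}C(\Id-E)^{1/2}\big)
$$
is subadditive and positively homogeneous. The inequality therefore holds with $N=\sum_j\alpha_jQ_j/j$, and $\Tr N=\sum_j\alpha_j=\Vert C\Vert$.
\end{proof}

Fix $t\in(0,1)$. For $S\subset[m]$ and $s\in[0,t]$, put
$$
X(S,s)=A_S+s\sum_{i\notin S}B_i .
$$
We call $(S,s)$ a \emph{state} if $X(S,s)$ is invertible. This is automatic for $s>0$, since $X(S,s)\succeq sA$. On states, define $p_j(S,s)=1$ if $j\in S$, and
$$
p_j(S,s)=s+(1-s)\min\big\{1,\,h\big(sX(S,s)^{-1}B_j\big)\big\}\qquad\text{if }j\notin S .
$$
Let $K=\sum_jp_j$. At a state $(\sigma,0)$ we have $X=A_\sigma$, $p_j=\mathbf 1_{j\in\sigma}$ and $K=|\sigma|$. At the state $(\emptyset,t)$ we have $X=B+tM$ and $tX^{-1}\preceq A^{-1}$, so
\begin{equation}\label{eq-start}
p_j(\emptyset,t)\le t+(1-t)h_j,\qquad K(\emptyset,t)\le D+t(m-D).
\end{equation}
Moreover $(1-\mu+t\mu)^{-1}\le1-\mu+\mu/t$ for $\mu\in[0,1]$, by convexity. Applying this to the eigenvalues of $A^{-1/2}MA^{-1/2}$, we get
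\begin{equation}\label{eq-tangent}
\Tr\big((B+tM)^{-1}\big)\le\Tr(A^{-2}B)+\frac1t\Tr(A^{-2}M).
\end{equation}

We pass from $(\emptyset,t)$ to a state $(\sigma,0)$ by two kinds of moves: lowering $s$, and adding an index to $S$. Let $s>0$ and $S\ne[m]$, and write $X=X(S,s)$. For $i\notin S$, put
$$
C_i=sX^{-1/2}B_iX^{-1/2},\qquad\rho_i=\frac{s}{1-s}+\Vert C_i\Vert>0 .
$$
For a function $F$ of the state which is locally Lipschitz in $s>0$, define
\begin{align*}
\partial F(S,s)&=\limsup_{\varepsilon\downarrow0}\frac{F(S,(1-\varepsilon)s)-F(S,s)}{\varepsilon},\\
\cL F(S,s)&=\partial F(S,s)+\sum_{i\notin S}\rho_i\big(F(S\cup\{i\},s)-F(S,s)\big).
\end{align*}
The operator $\cL$ is subadditive and positively homogeneous. The next lemma says that this one average of the moves is favorable for the inverse and for every $p_j$ simultaneously.

\begin{lem}\label{drift}
Let $s>0$ and $S\neq[m]$. At the state $(S,s)$ we have $\cL\Tr(WX^{-1})\le0$ for every $W\succeq0$, and $\cL p_j\le0$ for every $j$. Moreover, adding an index $i$ to $S$ increases neither $\Tr(WX^{-1})$ nor any $p_j$ with $j\ne i$.
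\end{lem}

\begin{proof}
Let $R=\sum_{i\notin S}C_i=\Id-X^{-1/2}A_SX^{-1/2}$, so that $0\preceq R\preceq\Id$. Adding $i$ replaces $X$ by $X^{1/2}(\Id+\frac{1-s}{s}C_i)X^{1/2}$. Hence
\begin{equation}\label{eq-jump}
X(S\cup\{i\},s)^{-1}=X^{-1/2}(\Id-E_i)X^{-1/2},\qquad E_i=C_i\Big(\frac s{1-s}\Id+C_i\Big)^{-1}.
\end{equation}
Here $0\preceq E_i\preceq\Id$, which proves the last assertion, and $\rho_iE_i\succeq C_i$ by the choice of $\rho_i$.

For $s'=(1-\varepsilon)s$ with $0<\varepsilon<1$, we have $X(S,s')=X^{1/2}(\Id-\varepsilon R)X^{1/2}$. Hence
\begin{equation}\label{eq-descent}
s'X(S,s')^{-1}=sX^{-1/2}(\Id-E)X^{-1/2},\qquad E=\varepsilon(\Id-R)(\Id-\varepsilon R)^{-1},
\end{equation}
and $\varepsilon(\Id-R)\preceq E\preceq\Id$.

Put $\widetilde W=X^{-1/2}WX^{-1/2}$. Then $\partial\Tr(WX^{-1})=\Tr(\widetilde WR)$, and so
$$
\cL\Tr(WX^{-1})=\Tr(\widetilde WR)-\sum_{i\notin S}\rho_i\Tr(\widetilde WE_i)\le0 .
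$$

We turn to $p_j$. If $p_j(S,s)=1$, then $\cL p_j\le0$ because $p_j\le1$ everywhere. Otherwise $j\notin S$, the number $b=h(C_j)$ is less than $1$, and $1-p_j(S,s)=(1-s)(1-b)$. Let $a=\Vert C_j\Vert\le b$, and let $N$ be given by Lemma~\ref{harmonic} for $C_j$. We estimate three contributions to $\cL p_j$.

First, by \eqref{eq-descent} the matrix $s'X(S,s')^{-1}B_j$ is similar to $(\Id-E)C_j$. Lemma~\ref{harmonic} gives
$$
1-p_j(S,s')\ge(1-s+\varepsilon s)\big(1-b+\varepsilon\Tr((\Id-R)N)\big),
$$
and therefore
$$
\partial p_j(S,s)\le-s(1-b)-(1-s)\Tr\big((\Id-R)N\big).
$$
Second, by \eqref{eq-jump} and Lemma~\ref{harmonic}, adding $i\neq j$ lowers $p_j$ by at least $(1-s)\Tr(E_iN)$. As $\rho_iE_i\succeq C_i$, these indices contribute at most
$$
-(1-s)\Tr\big((R-C_j)N\big).
$$
Third, adding $j$ raises $p_j$ to $1$, which contributes
$$
\rho_j(1-s)(1-b)=s(1-b)+(1-s)\,a(1-b).
$$
The matrix $R$ cancels in the sum. Since $\Id-C_j\succeq(1-a)\Id$ and $\Tr N=a$, we obtain
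$$
\cL p_j\le(1-s)\Big(a(1-b)-\Tr\big((\Id-C_j)N\big)\Big)\le(1-s)\,a\,(a-b)\le0 .\qedhere
$$
\end{proof}

\begin{lem}\label{descent}
Let $\Lambda$ be one of the following functions of the state:
\begin{enumerate}
\item[(a)] $\Lambda=\Tr(WX^{-1})+\sum_jc_jp_j$, where $W$ is positive definite and $c_j\ge0$;
\item[(b)] $\Lambda=\Tr(X^{-1})+cG$, where $G=(1+\theta)^{|S|}e^{\theta(K-|S|)}$ and $c,\theta>0$.
\end{enumerate}
Then there is a state $(\sigma,0)$ with $\Lambda(\sigma,0)\le\Lambda(\emptyset,t)$.
\end{lem}

\begin{proof}
We claim that, at a state with $s>0$ and $S\ne[m]$,
\begin{equation}\label{eq-claim}
\text{if every addition of an index strictly increases $\Lambda$, then }\partial\Lambda<0 .
\end{equation}
It is enough to show that $\cL\Lambda\le0$ under this hypothesis. In case (a) this follows from Lemma~\ref{drift}.

In case (b), put $x_i=K(S\cup\{i\},s)-K(S,s)$ for $i\notin S$. By the last assertion of Lemma~\ref{drift}, $x_i\le1$. Adding $i$ multiplies $G$ by $(1+\theta)e^{\theta(x_i-1)}$. This factor exceeds $1$, because $\Lambda$ increases and $\Tr(X^{-1})$ does not. As $(1+\theta)e^{-\theta}\le1$, it follows that $x_i>0$. By convexity,
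$$
(1+\theta)e^{\theta(x-1)}\le1+\theta x\qquad\text{for }0\le x\le1 .
$$
Since also $\partial G=\theta G\,\partial K$, we get $\cL G\le\theta G\,\cL K\le0$. This proves \eqref{eq-claim}.

The function $\Lambda$ is continuous in $s$, and it tends to infinity as $s\to0$ when $A_S$ is singular. So it attains its minimum over all states. Choose a minimizer $(S,s)$ with $S$ maximal for inclusion. Every addition then strictly increases $\Lambda$, so \eqref{eq-claim} forces $s=0$ or $S=[m]$. In the second case $\Lambda(S,s)=\Lambda(S,0)$. In both cases we take $\sigma=S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{random}]
Take the convex hull of the pairs $(A_\sigma^{-1},\mathbf 1_\sigma)$, over all $\sigma$ with $A_\sigma$ invertible, and add the cone $\{(Y,y):Y\succeq0,\ y\in\mathbb R_+^m\}$. The result is closed and convex. We must show that it contains the pair formed by $(B+tM)^{-1}$ and $(p_j(\emptyset,t))_{j\le m}$. If it does not, strict separation gives $W\succeq0$ and $c_j\ge0$ such that
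$$
\Tr\big(W(B+tM)^{-1}\big)+\sum_jc_jp_j(\emptyset,t)<\Tr(WA_\sigma^{-1})+\sum_{j\in\sigma}c_j
$$
for all such $\sigma$. These finitely many inequalities persist when a small multiple of $\Id$ is added to $W$, which contradicts Lemma~\ref{descent}(a). The remaining assertions follow from \eqref{eq-start} and \eqref{eq-tangent}, with $t=(k-D)/(m-D)$ for the last one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The number $D$ enters only through \eqref{eq-start}, so it may be replaced by a larger one. Note that $0<g\le m-D$. Fix $\eta\in(0,1)$ and take $t=(1-\eta)g/(m-D)\in(0,1)$. By \eqref{eq-start},
$$
K(\emptyset,t)\le K_0:=k+1-\eta g .
$$
We use one of the following two choices of a function $F\ge0$ and a number $\beta<1$:
\begin{align*}
F&=\frac{K}{k+1}, & \beta&=1-\frac{\eta g}{k+1};\\
F&=\frac{G}{(1+\theta)^{k+1}}\quad\text{with }1+\theta=\frac{k+1}{K_0}, & \beta&=\exp\Big(-\frac{\eta^2g^2}{2k+2}\Big).
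\end{align*}
In both cases $F(\sigma,0)\ge1$ when $|\sigma|\ge k+1$, and $F(\emptyset,t)\le\beta$. For the second choice, the last inequality holds because, with $z=\eta g/(k+1)$,
$$
\ln F(\emptyset,t)\le\theta K_0-(k+1)\ln(1+\theta)=(k+1)\big(z+\ln(1-z)\big)\le-(k+1)z^2/2 .
$$

Put $\Delta=(\frac1t-1)\Tr(A^{-2}M)$ and let $c>\Delta/(1-\beta)$. Apply Lemma~\ref{descent} to $\Lambda=\Tr(X^{-1})+cF$. By \eqref{eq-tangent}, we obtain $\sigma$ with
$$
\big[\Tr(A_\sigma^{-1})-\Tr(A^{-1})\big]+cF(\sigma,0)\le\Delta+c\beta<c .
$$
Both terms on the left are nonnegative. Hence $F(\sigma,0)<1$, which gives $|\sigma|\le k$, and $\Tr(A_\sigma^{-1})<\Tr(A^{-1})+c$. Adding indices does not increase the trace of the inverse, so we may assume $|\sigma|=k$. There are finitely many sets, so letting $c$ decrease to $\Delta/(1-\beta)$ yields one with
$$
\Tr(A_\sigma^{-1})\le\Tr(A^{-1})+\frac{\Delta}{1-\beta}\le\Tr(A^{-2}B)+\frac{\Tr(A^{-2}M)}{t(1-\beta)} .
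$$
This is \eqref{eq-main} with $\gamma$ replaced by $\frac1{(1-\eta)(1-\beta)}$. The first choice of $F$, with $\eta=\frac12$, gives $4(k+1)/g$. The second gives the other term in the definition of $\gamma$.
\end{proof}

\begin{Rq}
Up to an arbitrarily small loss, the set in Lemma~\ref{descent} can be found greedily. Take $W=\Id$. As functions of $s$, both $X$ and $p_j$ are nondecreasing, while $X/s$ and $p_j/s$ are nonincreasing. So $\ln\Lambda$ is $\ell$-Lipschitz in $\ln s$, with $\ell=1$ in case (a) and $\ell=1+\theta m$ in case (b).

Fix $\delta\in(0,1)$ and start from $(\emptyset,t)$. If some addition multiplies $\Lambda$ by at most $e^{2\ell\delta}$, perform it. Otherwise the hypothesis of \eqref{eq-claim} holds on all of $[e^{-\delta}s,s]$, and we replace $s$ by $e^{-\delta}s$, which does not increase $\Lambda$. Throughout, $\Lambda\le\Lambda_*:=e^{2\ell\delta m}\Lambda(\emptyset,t)$. Stop when $S=[m]$ or $s\Vert M\Vert\Lambda_*\le\delta$. Then $A_S\succeq(1-\delta)X$, so $\Lambda(S,0)\le\Lambda_*/(1-\delta)$. This takes at most $m+1+\delta^{-1}\ln^+(\Vert M\Vert\Lambda_*/\delta)$ rounds, each with at most $m+1$ evaluations of $\Lambda$.
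\end{Rq}

\section{Proof of Theorem~\ref{spectral}}

We split each $B_i$ into rank one pieces and use a correlation inequality to account for pieces which come from the same matrix. Suppose for now that $B$ is invertible, and let $(v_\omega)_{\omega\in\Omega}$ be finitely many vectors. Define $w_\lambda(U)$ for $U\subset\Omega$ by
$$
\det\Big(B+\lambda\Id+\sum_{\omega\in\Omega}z_\omega v_\omega v_\omega^t\Big)=\sum_{U\subset\Omega}w_\lambda(U)\prod_{\omega\in U}z_\omega .
$$
Let $w(U)$ and $w'(U)$ be the value and the derivative of $w_\lambda(U)$ at $\lambda=0$. They depend only on $B$ and on the vectors indexed by $U$, and
$$
w(U)=\det B\cdot\det\big(v_\omega^tB^{-1}v_{\omega'}\big)_{\omega,\omega'\in U}\ge0 .
$$

We need the following case of the negative association of determinantal measures (Lyons \cite[Theorem 8.1]{Ly}; see also \cite{BBL}). Suppose that the probabilities of a random set $T$ are proportional to the principal minors of a positive semidefinite matrix. Then, for each index $\omega_0$, the event $\{\omega_0\in T\}$ is nonnegatively correlated with every nonincreasing function of $T\setminus\{\omega_0\}$.

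\begin{lem}\label{correlation}
Let $Y=B+\sum_{\omega\in\Omega}v_\omega v_\omega^t$, and let $f$ be a nonincreasing function on the subsets of $\Omega$. Then
$$
\Tr(Y^{-1})\sum_Uf(U)w(U)\le\sum_Uf(U)w'(U).
$$
\end{lem}

\begin{proof}
Let $y$ be a vector of the canonical basis. Add an index $\omega_0$ with $v_{\omega_0}=y$, and put $w^y(U)=w(U\cup\{\omega_0\})$ for $U\subset\Omega$. Apply negative association to the measure proportional to $w$ on the subsets of $\Omega\cup\{\omega_0\}$. It gives
$$
\frac{\sum_Uf(U)w(U)}{\sum_Uw(U)}\le\frac{\sum_Uf(U)w^y(U)}{\sum_Uw^y(U)} .
$$
The denominators are $\det Y$ and $\det Y\cdot y^tY^{-1}y$. Hence $y^tY^{-1}y\sum_Uf(U)w(U)\le\sum_Uf(U)w^y(U)$. Now sum over $y$. The derivative of the determinant in the direction $\Id$ is the sum of its derivatives in the directions $yy^t$, so $\sum_yw^y=w'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{spectral}]
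Exactly $n-\rank B$ of the $\mu_j$ are equal to $1$, so $\E\varphi(Z)>0$. Replacing $B$ by $B+\varepsilon A$ divides each $\mu_j$ and each $\Vert e_j\Vert_2^2$ by $1+\varepsilon$. The right-hand side of \eqref{eq-spectral} is therefore continuous at $\varepsilon=0$. As there are finitely many sets $\sigma$, it suffices to prove \eqref{eq-spectral} for invertible $B$.

Write $B_i=\sum_{\omega\in\Omega_i}v_\omega v_\omega^t$ with disjoint sets $\Omega_i$, and let $\Omega$ be their union. For $U\subset\Omega$, let $I(U)=\{i:U\cap\Omega_i\ne\emptyset\}$. When $|I(U)|\le k$, put
$$
f(U)=\frac{\varphi(|U|)}{\varphi(|I(U)|)} .
$$
This function is nonincreasing. Indeed, $\varphi(u+1)=\tau(u)\varphi(u)$, where $\tau(u)=\frac{k-u}{m-u}$ for $u\le k$ and $\tau(u)=0$ for $u>k$. The function $\tau$ is nonincreasing and at most $1$. Adding an element to $U$ multiplies $f$ by $\tau(|U|)$ if $I(U)$ is unchanged, and by $\tau(|U|)/\tau(|I(U)|)$ otherwise. Both factors are at most $1$, since $|I(U)|\le|U|$.

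For each $\sigma$ of size $k$, apply Lemma~\ref{correlation} to the vectors indexed by $\bigcup_{i\in\sigma}\Omega_i$:
$$
\Tr(A_\sigma^{-1})\sum_{U:\,I(U)\subset\sigma}f(U)w(U)\le\sum_{U:\,I(U)\subset\sigma}f(U)w'(U).
$$
Sum over $\sigma$. A set $U$ with $|I(U)|\le k$ is counted $\varphi(|I(U)|)$ times, and every other $U$ has $\varphi(|U|)=0$. Thus
$$
\min_{|\sigma|=k}\Tr(A_\sigma^{-1})\le\frac{\sum_U\varphi(|U|)w'(U)}{\sum_U\varphi(|U|)w(U)} .
$$
To identify this ratio, note that $(B+zM)^{-1}=\sum_je_je_j^t/(1-\mu_j+\mu_jz)$ for $z>0$. Hence
\begin{align*}
\sum_Uw(U)z^{|U|}&=\det(B+zM)=\det A\cdot\E z^Z,\\
\sum_Uw'(U)z^{|U|}&=\det(B+zM)\Tr\big((B+zM)^{-1}\big)=\det A\cdot\sum_j\Vert e_j\Vert_2^2\,\E z^{Z_j}.
\end{align*}
Replacing each power $z^u$ by $\varphi(u)$ in these polynomial identities proves \eqref{eq-spectral}.

It remains to prove \eqref{eq-closed}, where $B$ need not be invertible. Let $\chi(u)=\varphi(u)-\varphi(u+1)$. It equals $\binom{m-1-u}{m-1-k}$ for $u\le k$ and $0$ for $u>k$. So $\chi$ is nonincreasing and $(m-k)\varphi(u)=(m-u)\chi(u)$. Two nonincreasing functions of $Z_j$ are nonnegatively correlated, whence
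$$
(m-k)\,\E\varphi(Z_j)\ge(m-d+\mu_j)\,\E\chi(Z_j).
$$
Since $\E\varphi(Z)=\E\varphi(Z_j)-\mu_j\E\chi(Z_j)$, it follows that
$$
(m-k)\,\E\varphi(Z)\ge c_j\,\E\chi(Z_j),\qquad c_j=k+1-d+(m-k-1)(1-\mu_j)>0 .
$$
Therefore $\E\varphi(Z_j)/\E\varphi(Z)\le1+(m-k)\mu_j/c_j$. Multiply by $\Vert e_j\Vert_2^2$ and sum over $j$. This gives \eqref{eq-closed}, because $A^{-1}=\sum_je_je_j^t$ and the inverse of the bracket in \eqref{eq-closed} is $\sum_je_je_j^t/c_j$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, \emph{IEEE Trans. Inform. Theory} 48 (2002).

\bibitem{AB} H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013).

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012).

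\bibitem{BBL} J. Borcea, P. Br\"and\'en and T. M. Liggett, Negative dependence and the geometry of polynomials, \emph{J. Amer. Math. Soc.} 22 (2009).

\bibitem{BNS} N. Buchbinder, J. Naor and R. Schwartz, Simplex partitioning via exponential clocks and the multiway cut problem, \emph{Proc. STOC} (2013).

\bibitem{CHS} M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato, Sparse sums of positive semidefinite matrices, \emph{ACM Trans. Algorithms} 12 (2016).

\bibitem{Ch} V. Chv\'atal, A greedy heuristic for the set-covering problem, \emph{Math. Oper. Res.} 4 (1979).

\bibitem{DLM} M. Derezi\'nski, F. Liang and M. W. Mahoney, Bayesian experimental design using regularized determinantal point processes, \emph{Proc. AISTATS} (2020); arXiv:1906.04133.

\bibitem{DW} M. Derezi\'nski and M. K. Warmuth, Reverse iterative volume sampling for linear regression, \emph{J. Mach. Learn. Res.} 19 (2018).

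\bibitem{GO} E. Gluskin and A. Olevskii, Invertibility of sub-matrices and the octahedron width theorem, \emph{Israel J. Math.} 186 (2011).

\bibitem{HM} F. R. de Hoog and R. M. M. Mattheij, Subset selection for matrices, \emph{Linear Algebra Appl.} 422 (2007).

\bibitem{KO} I. Kozyrev and A. Osinsky, Subset selection for matrices by volume sampling, arXiv:2610.08576.

\bibitem{Lo} L. Lov\'asz, On the ratio of optimal integral and fractional covers, \emph{Discrete Math.} 13 (1975).

\bibitem{Ly} R. Lyons, Determinantal probability measures, \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} 98 (2003).

\bibitem{NST} A. Nikolov, M. Singh and U. Tantipongpipat, Proportional volume sampling and approximation algorithms for A-optimal design, \emph{Math. Oper. Res.} 47 (2022).

\bibitem{R} K. Rhee, Exact calibration and sharp risk geometry for volume-sampled ridge regression, arXiv:2610.07721.

\bibitem{T} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).

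\bibitem{W} L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, \emph{Combinatorica} 2 (1982).

\bibitem{XX} J. Xie and Z. Xu, Subset selection for matrices with fixed blocks, \emph{Israel J. Math.} 245 (2021); arXiv:1903.06350.

\bibitem{Y} P. Youssef, Extracting a basis with fixed block inside a matrix, \emph{Linear Algebra Appl.} 469 (2015).

\end{thebibliography}

\section{Appendix}

Let $\nu=n-\rank B$ and $\nu\le k<m$. For rank one matrices $B_i$, Xie and Xu \cite[Theorem 1.3]{XX} find a set of size $k$ with $\Tr(A_\sigma^{-1})\le\Theta\Tr(A^{-1})$, where
$$
\Theta=\frac{\big(\sqrt{(k+1)(m-\nu)}+\sqrt{\nu(m-k-1)}\big)^2}{(k+1-\nu)^2}\left(1+\frac{\Tr(B^\dagger M)}{m-\nu}\right)
$$
and $B^\dagger$ is the Moore--Penrose inverse. Their theorem also bounds the operator norm, which we do not consider. Since $\sum_j\Vert e_j\Vert_2^2=\Tr(A^{-1})$, the following lemma shows that \eqref{eq-spectral} is at least as strong as their trace bound.

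\begin{lem}
For every $j\le n$, we have $\E\varphi(Z_j)\le\Theta\,\E\varphi(Z)$.
\end{lem}

\begin{proof}
Let $J=\{l:\mu_l<1\}$, $a_l=\mu_l/(1-\mu_l)$ for $l\in J$, and $L=\sum_{l\in J}a_l$. We first check that $L\le\Tr(B^\dagger M)$. The matrix $H=\sum_{l\in J}e_le_l^t/(1-\mu_l)$ satisfies $BHB=B$. So $B^\dagger=PHP$, where $P$ is the orthogonal projection onto the range of $B$. For $l\in J$, the vector $Pe_l-e_l$ lies in $\ker B$, which is spanned by the $e_i$ with $i\notin J$. Hence $(Pe_l)^tM(Pe_l)\ge\mu_l$, and the inequality follows. Using $m\ge k+1$, we deduce
\begin{equation}\label{eq-theta}
\Theta\ge\frac{(k+1)(m-\nu+L)}{(k+1-\nu)^2}\ge\frac{m+L}{k+1-\nu}.
\end{equation}

Fix $j$. Let $\nu'$ be the number of $l\ne j$ with $\mu_l=1$, and let $L'=\sum_{l\in J\setminus\{j\}}a_l$. For $l\in J\setminus\{j\}$,
$$
\E\big[\xi_l\varphi(Z_j)\big]=a_l\,\E\big[(1-\xi_l)\varphi(Z_j+1)\big]\le a_l\,\E\varphi(Z_j+1).
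$$
Summing gives $\E[(Z_j-\nu')\varphi(Z_j)]\le L'\,\E\varphi(Z_j+1)$. Also
$$
(k-Z_j)\varphi(Z_j)=(m-Z_j)\varphi(Z_j+1)\le(m-\nu')\varphi(Z_j+1).
$$
Taking expectations and adding, we get
\begin{equation}\label{eq-ratio}
(k-\nu')\,\E\varphi(Z_j)\le(m-\nu'+L')\,\E\varphi(Z_j+1).
\end{equation}

If $\mu_j=1$, then $Z=Z_j+1$, $\nu'=\nu-1\ge0$ and $L'=L$. The lemma then follows from \eqref{eq-theta} and \eqref{eq-ratio}.

If $\mu_j<1$, put $q=k-\nu$ and $Q=m-\nu+L-a_j\ge q+1$. We have $\E\varphi(Z)=(1-\mu_j)\E\varphi(Z_j)+\mu_j\E\varphi(Z_j+1)$, so \eqref{eq-ratio} gives
$$
\frac{\E\varphi(Z_j)}{\E\varphi(Z)}\le\frac{(1+a_j)Q}{Q+a_jq}\le\frac{Q+a_j}{q+1}=\frac{m-\nu+L}{k+1-\nu}\le\Theta .
$$
The middle inequality is equivalent to $Q(Q-q-1)+a_j^2q\ge0$.
\end{proof}

\end{document}
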